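\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\Vh}{\widehat V^{\pi}_{\mathrm{IPW}}(\mathbb{G})}
\newcommand{\Vt}{V^{\pi}(\mathbb{G})}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

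\title{A Second-Moment Proof of Asymptotic Normality for\\
Off-Policy Evaluation Under Nonignorable Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-Policy Evaluation (OPE) from incomplete trajectories can be biased when
missingness depends on the unobserved outcome. Wang, Xu, Lu and Song (2025)
correct this bias by inverse probability weighting. Their main theorem states
that the studentized value estimator is asymptotically normal as either the
number of trajectories $n$ or the horizon $T$ diverges. In this paper, we give
a short proof based on one scalar variance inequality. It needs no matrix
concentration, no coupling, and no convergence of the estimated covariance
matrix. Our result is stated in terms of the expected number $N$ of transitions
at risk. Under regularity conditions on the dropout model that the original
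leaves implicit, it gives the original theorem whenever $N\asymp nT$, with
weaker design and rate conditions. In the one remaining regime, monotone
dropout with $T\to\infty$, we show that the printed statement is false, and the
same proof gives a corrected statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) is often applied where a new policy cannot be tried
before it is trusted. Its value must then be estimated from logged
trajectories, together with a confidence interval. In medical records, many
trajectories end early for reasons tied to the outcome that would have been
recorded next. Such missingness is called nonignorable.

\citet{wang2025} address this problem with an Inverse Probability Weighting
(IPW) estimator. They fit a dropout model using a shadow variable, and solve a
weighted Bellman equation over a sieve of $L$ basis functions. Their main
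result (Theorem~4.7, with consistency in Theorem~4.6) is that
\begin{equation}\label{eq:target}
\sqrt{nT}\,\wh\sigma_{\pi,\mathrm{IPW}}^{-1}(\G)\,\{\Vh-\Vt\}\dto\mathcal N(0,1)
\end{equation}
as either $n\to\infty$ or $T\to\infty$. The proof imports six lemmas from
\citet{shi2022}, among them a spectral-norm concentration bound for dependent
random matrices. It adapts that bound to estimated weights, and then shows,
term by term, that a covariance matrix of growing dimension is estimated
consistently.

We show that second moments suffice. The value is one linear functional of the
coefficients, so the empirical Bellman matrix has to be accurate along only one
deterministic direction. Elsewhere it only has to have a bounded inverse.
Chebyshev's inequality gives both facts. The standard error is the empirical
$L^2$ norm of one scalar function, so its consistency follows from the triangle
inequality.

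Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:target} using two textbook results only: the
approximation rate of splines and wavelets, and the martingale central limit
theorem. No lemma of \citet{wang2025} or \citet{shi2022} is used.

\item The proof needs less. The logarithm disappears from the upper bound on
$L$, and the eigenvalue condition involving the discount factor and the target
policy is replaced by plain coverage of the actions.

\item We identify the part of the printed theorem that cannot be proved. Under
monotone dropout, a trajectory has bounded expected length however large $T$
is, and \eqref{eq:target} fails if $T$ alone diverges. In this regime we prove
\eqref{eq:target} for $n\to\infty$ and $L=o(\sqrt n)$.
\end{itemize}

\section{Related Work}\label{sec:related}

\textbf{Off-Policy Evaluation.}
The estimator is a weighted form of least-squares temporal difference learning
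\citep{bradtke1996}. For complete data, \citet{shi2022} proved its asymptotic
normality as $n$ or $T$ diverges. We keep two of their ideas: the Q-function
inherits the smoothness of the transition density, and the transitions can be
ordered into a single martingale. \citet{chenqi2022} and \citet{wang2023}
showed that the Bellman equation is well posed in $L^2$ for every discount
factor. Our Lemma~\ref{lem:bellman} combines their observation with the
classical stability argument for Galerkin approximations of integral equations
of the second kind \citep[Chapter~13]{kress2014}.

\textbf{Series Estimation.}
Bounding a design matrix by second moments when $L^2$ is small relative to the
sample size is the method of \citet{newey1997} for independent data. For
dependent data, \citet{chen2015} combined matrix Bernstein inequalities with
coupling, and this route remains in use in OPE \citep{zhao2026}. We return to
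the older method, which is enough in the range of $L$ that the theorem
concerns. Dependence is handled by a Doeblin-type argument
\citep[Chapter~16]{meyn2009}. The direction that we follow is the sieve Riesz
representer familiar from this literature; in OPE it is, up to scale, the
linear importance weight of \citet{uehara2020}.

\textbf{Missing Data.}
The estimating equation for the dropout model comes from work on shadow
variables \citep{wang2014,miao2024}. Its linearization is the usual two-step
argument \citep{newey1994}. Our lower bound on the variance is the familiar
fact that an augmented IPW score is at least as variable as the complete-data
score \citep{robins1994}. The value estimator and its standard error are due to
\citet{wang2025}. More recently, \citet{wei2026} treated nonignorably missing
rewards over a finite horizon with a different estimator. We know of no other
proof of \eqref{eq:target}.

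\section{Preliminaries}\label{sec:prelim}

Consider a Markov decision process with state space $\mathcal S=[0,1]^d$,
action space $\mathcal A=\{1,\dots,m\}$ and discount factor $\gamma\in(0,1)$. A
complete transition is $W_t=(S_t,A_t,Z_t,R_{t+1},S_{t+1})$, where $Z_t$ is the
shadow variable. We write $W=(S,A,Z,R,S')$ for a generic transition. A binary
variable $D_t$ will govern whether $(R_{t+1},S_{t+1})$ is recorded. Put
$X_t=(W_t,D_t)$ and $\cF_t=\sigma(S_0,X_0,\dots,X_{t-1})$.

\begin{assumption}[Time-homogeneous Markov model]\label{ass:markov}
The state $S_0$ has density $\nu_0$. Given $\cF_t$, the action $A_t$ is drawn
from a behavior policy $b(\cdot|S_t)$, and then $(Z_t,R_{t+1},S_{t+1})$ is
drawn from a fixed kernel depending on $(S_t,A_t)$. The $n$ trajectories are
independent and identically distributed.
\end{assumption}

This includes the setting of \citet{wang2025}, in which the reward depends on
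$(S_t,A_t,S_{t+1})$, possibly with added noise. Let $q(s'|s,a)$ be the density
of the next state and $r(s,a)$ the mean reward. For a target policy $\pi$, let
$Q^\pi(s,a)=\E_\pi\{\sum_{t\ge0}\gamma^tR_{t+1}\mid S_0=s,A_0=a\}$ and
$V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$. The estimand is $\Vt=\int V^\pi\,d\G$ for
a probability measure $\G$ on $\mathcal S$. The Bellman equation reads
\begin{equation}\label{eq:bellman}
\E(\varepsilon\mid S,A)=0,\qquad \varepsilon=R+\gamma V^\pi(S')-Q^\pi(S,A).
\end{equation}

\section{Off-Policy Evaluation with Missing Data}\label{sec:ope}

\subsection{Missing Data Mechanisms}

The next assumption combines the Markov property of dropout with the exclusion
of the shadow variable. Dropout may depend on the outcome that it hides.

\begin{assumption}\label{ass:hazard}
$P(D_t=0\mid\cF_t,W_t)=\lambda(S_t,A_t,R_{t+1},S_{t+1})$ for a fixed function
$\lambda$.
\end{assumption}

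Assumptions~\ref{ass:markov} and~\ref{ass:hazard} are in force throughout. Let
$e_t$ indicate that the subject is at risk at time $t$, in which case
$(S_t,A_t,Z_t,D_t)$ is recorded. The response indicator for $(R_{t+1},S_{t+1})$
is $\eta_{t+1}=e_tD_t$. We treat two schemes at once.

\begin{definition}\label{def:schemes}
Under \emph{monotone dropout}, $e_t=\eta_t=D_0\cdots D_{t-1}$ with $e_0=1$.
Under \emph{transitionwise missingness}, $e_t=1$ for all $t$. In either scheme,
the \emph{effective sample size} is
\[
N=n\sum_{t=0}^{T-1}P(e_t=1)\in[n,nT].
\]
\end{definition}

\begin{remark}\label{rem:schemes}
\citet{wang2025} state their theorems for monotone dropout. Their proof of
Theorem~4.7 (Step~3) takes the weight $\eta_{t+1}/(1-\lambda)$ to have
conditional mean one given the past. That conditional mean is $e_t$, so the
identity belongs to the transitionwise scheme. This is why we cover both.
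\end{remark}

For a function $f$ of one transition, define
\[
\PN f=\frac1N\sum_{i=1}^n\sum_{t=0}^{T-1}e_{i,t}f(X_{i,t}),\qquad
\Eb f=\E(\PN f).
\]
Thus $\Eb$ is the expectation under the pooled law of the transitions at risk.

\subsection{Value Estimation and Inference Under Missingness}

We recall the estimator of \citet{wang2025}. Let $\lambda(W;\psi)$ be a dropout
model with a finite-dimensional parameter $\psi$, and let $h=h(S,A,Z)$ have the
dimension of $\psi$. Set
\[
\omega_\psi=\frac{D}{1-\lambda(W;\psi)},\qquad
\dot\omega_\psi=\nabla_\psi\omega_\psi,\qquad
M_\psi=(\omega_\psi-1)h .
\]
The estimate $\wh\psi$ solves $\PN M_\psi=0$. Write
$\wh\omega=\omega_{\wh\psi}$ and $\wh M=M_{\wh\psi}$.

Let $\Phi_L(s)$ be a vector of $L$ basis functions, and let
$\xi(s,a)\in\mathbb R^{mL}$ have $\Phi_L(s)$ in its $a$-th block and zeros
elsewhere. Put
\[
U(s)=\sum_a\pi(a|s)\xi(s,a),\qquad u=\int U\,d\G,\qquad
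\xi=\xi(S,A),\qquad \Delta=\xi-\gamma U(S').
\]
The IPW estimator is
\[
\wh\Sigma=\PN[\wh\omega\,\xi\Delta^\top],\qquad
\wh\beta=\wh\Sigma^{-1}\PN[\wh\omega\,\xi R],\qquad
\Vh=u^\top\wh\beta .
\]
With $\wh\varepsilon=R-\Delta^\top\wh\beta$ and
$\wh J=\PN[h\dot\omega_{\wh\psi}^\top]$, its variance estimator is given by
\begin{equation}\label{eq:sandwich}
\wh\zeta=\wh\omega\,\xi\,\wh\varepsilon
-\PN[\xi\,\wh\varepsilon\,\dot\omega_{\wh\psi}^\top]\,\wh J^{-1}\wh M,\qquad
\wh\sigma^2=\PN\big[(u^\top\wh\Sigma^{-1}\wh\zeta)^2\big].
\end{equation}
All sums run over the transitions at risk, the only ones for which $h$ is
recorded. \citet{wang2025} divide the sums by $nT$ instead of $N$. This leaves
$\wh\psi$ and $\wh\beta$ unchanged, and
$\wh\sigma^2/N=\wh\sigma^2_{\pi,\mathrm{IPW}}(\G)/(nT)$. The statistic below is
therefore the one in \eqref{eq:target}, and computing it does not require $N$.

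\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{ass:mdp} and~\ref{ass:drop}, in either scheme,
$\Vh\pto\Vt$ as $N\to\infty$.
\end{theorem}

\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Under Assumptions~\ref{ass:mdp} and~\ref{ass:drop}, in either scheme,
\[
\sqrt N\,\wh\sigma^{-1}\{\Vh-\Vt\}\dto\mathcal N(0,1)\qquad\text{as }N\to\infty .
\]
\end{theorem}

The assumptions are listed in Appendix~\ref{app:ass} and the proofs are in
Appendix~\ref{app:proofs}. The conditions on the sieve dimension are
$L=o(\sqrt N)$ and $L^{2p/d}\gg N$, where $p$ is the smoothness of the model.
Comparing assumptions gives the theorem in its original form.

\begin{corollary}[Bidirectional Asymptotics]\label{cor:orig}
Suppose that Assumptions~A.1 and~A.2 of \citet{wang2025} hold, and that the
dropout fit is regular in the sense of Assumption~\ref{ass:drop}(b,c) below.
Then $\Vh$ is consistent and \eqref{eq:target} holds in each of these cases:
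\begin{enumerate}[label=(\roman*),nosep]
\item missingness is transitionwise or absent, and either $n\to\infty$ or
$T\to\infty$;
\item dropout is monotone, $T$ is bounded and $n\to\infty$;
\item dropout is monotone, $T\to\infty$, $n\to\infty$ and $L=o(\sqrt n)$.
\end{enumerate}
\end{corollary}

\subsection{Long Horizons Under Monotone Dropout}

Only case (iii) restricts $(n,T,L)$ further than the printed theorem does. Some
restriction is unavoidable there.

\begin{proposition}\label{prop:false}
Suppose that dropout is monotone, $P(D_0=0)>0$, $T\to\infty$, and
Assumption~\ref{ass:mdp}(a,c) holds. Then $N\le Cn$ for a constant $C$.
Moreover:
\begin{enumerate}[label=(\alph*),nosep]
\item If $L^{2p/d}\gg nT$, as \citet{wang2025} require, and
$T\ge n^{2p/d-1}$, then $\wh\Sigma$ is singular with probability tending to
one.
\item If $n$ is fixed, then $\Vh=\wh\sigma=0$ with probability bounded away
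from zero, whatever matrices are substituted for $\wh\Sigma^{-1}$ and
$\wh J^{-1}$.
\end{enumerate}
There are such models with $\Vt\ne0$ that satisfy Assumptions~A.1 and~A.2 of
\citet{wang2025}. Hence their Theorems~4.6 and~4.7 do not hold as printed in
this regime.
\end{proposition}

\section{Summary}

Asymptotic normality of the IPW value estimator follows from a scalar variance
bound, the smoothing property of the transition operator, and the martingale
central limit theorem. The relevant sample size is the expected number of
transitions at risk. Under monotone dropout, longer follow-up therefore cannot
replace more subjects. We have not shown that $L=o(\sqrt N)$ is necessary. Like
the original proof, ours concerns a finite-dimensional dropout model. It does
not cover the kernel-based variant with an approximate variance that
\citet{wang2025} also use in their experiments.

\appendix

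\section{Assumptions}\label{app:ass}

The model is fixed, and limits are taken along a sequence of triples $(n,T,L)$.
The letter $C$ denotes positive constants that do not change along the
sequence. We write $|\cdot|$ for the Euclidean or Frobenius norm and
$\|\cdot\|$ for the operator norm. Let $\Lambda(p,c)$ be the H\"older ball on
$\mathcal S$. Its members have derivatives of orders
$0,\dots,\lceil p\rceil-1$ bounded by $c$, and those of the top order are
H\"older with exponent $p+1-\lceil p\rceil$ and constant $c$.

\begin{assumption}\label{ass:mdp}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $r(\cdot,a)$ and $q(s'|\cdot,a)$ lie in $\Lambda(p,c)$ for all $a,s'$. In
particular, $q\le c$.
\item $\Phi_L$ is a standard tensor-product B-spline basis (on a quasi-uniform
mesh) or wavelet basis, of degree or regularity greater than $\max(p,1)$.
\item $C^{-1}\le\nu_0\le C$. If $T$ is unbounded, the complete state chain also
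has an invariant density with $C^{-1}\le\mu\le C$, and
$\|P(S_k\in\cdot\mid S_0=s)-\mu\|_{TV}\le K(s)\kappa^k$ for all $k\ge0$, where
$0<\kappa<1$ and $\int K\mu<\infty$.
\item $\int f(s)^2b(a|s)\,ds\ge C^{-1}\int f(s)^2\,ds$ for every $a$ and every
$f$ in the span of $\Phi_L$.
\item $L^2/N\to0$ and $NL^{-2p/d}\to0$.
\item $|R|\le C$ and $\E(\varepsilon^2\mid S,A)\ge C^{-1}$.
\end{enumerate}
\end{assumption}

Condition (d) holds, for instance, when $b$ is bounded away from zero. Below,
$\omega$, $\dot\omega$ and $M$ without a subscript are evaluated at $\psi^*$.

\begin{assumption}\label{ass:drop}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $\lambda=\lambda(\cdot\,;\psi^*)$ for some $\psi^*$, and
$1-\lambda\ge C^{-1}$.
\item On a ball around $\psi^*$, $\lambda(W;\psi)$ is continuously
differentiable in $\psi$ with $|\nabla_\psi\lambda|\le C$. Also $|h|\le C$, and
$J=\Eb[h\dot\omega^\top]$ satisfies $\|J^{-1}\|\le C$.
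\item $\wh\psi\pto\psi^*$, and $\PN M_{\wh\psi}=0$ with probability tending to
one.
\end{enumerate}
\end{assumption}

Parts (b) and (c) are not printed in \citet{wang2025}. They are standard
conditions for steps that their proof takes: it expands the weights in $\psi$,
inverts $J$, bounds $M$ by a constant, uses uniform convergence of the
estimated weights, and applies the central limit theorem for M-estimators to
$\wh\psi$. Something of this kind is needed, since the printed assumptions
allow $h=0$, for which \eqref{eq:sandwich} is undefined. The relevance of the
shadow variable enters only through the invertibility of $J$.

\section{Consistency and Asymptotic Results}\label{app:proofs}

We use two classical results.
\begin{description}
\item[Approximation.] Under Assumption~\ref{ass:mdp}(b), every
$f\in\Lambda(p,c')$ is within $Cc'L^{-p/d}$ of the span of $\Phi_L$ in the
supremum norm. See \citet[Chapter~12]{schumaker2007}, \citet{cohen1993}, and
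the summary in \citet[Section~2.3]{chen2007}.
\item[Martingale CLT.] Suppose that the entries of each row of a martingale
difference array are bounded in absolute value by a constant tending to zero,
and that the row sums of squares tend to one in probability. Then the row sums
converge in law to $\mathcal N(0,1)$ \citep[Theorem~2.3]{mcleish1974}.
\end{description}

An invertible change of basis affects neither $\Vh$, nor $\wh\sigma$, nor
Assumption~\ref{ass:mdp}(d). We therefore take $\Phi_L$ orthonormal in
$L^2(ds)$. On its span, $\|f\|_\infty\le C\sqrt L\|f\|_2$. Indeed, a spline is
a polynomial of fixed degree on boxes of volume $\asymp1/L$, and a wavelet
space is spanned by orthonormal scaling functions of size $O(\sqrt L)$ with
boundedly overlapping supports. Taking $f=\Phi_L(s)^\top\Phi_L(\cdot)$ gives
$|\Phi_L(s)|\le C\sqrt L$, and so
\begin{equation}\label{eq:size}
|\xi|+|\Delta|+|u|\le C\sqrt L .
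\end{equation}

The following two lemmas are proved in Appendices~\ref{app:var}
and~\ref{app:bell}. Nonrandom functions may depend on $(n,T,L)$.

\begin{lemma}\label{lem:var}
Under Assumption~\ref{ass:mdp}(a,c):
\begin{enumerate}[label=(\alph*),nosep]
\item $\Eb f=\int\E\{f(X_0)\mid S_0=s\}\rho(s)\,ds$ for a density $\rho$ with
$C^{-1}\le\rho\le C$.
\item $\E|\PN f-\Eb f|^2\le C\,\Eb|f|^2/N$ for every nonrandom
square-integrable $f$, whether scalar, vector or matrix valued.
\end{enumerate}
\end{lemma}

Part (a) and Assumption~\ref{ass:mdp}(d) give
\begin{equation}\label{eq:gram}
C^{-1}|\alpha|^2\le\Eb(\alpha^\top\xi)^2\le C|\alpha|^2
\qquad\text{for all }\alpha\in\mathbb R^{mL}.
\end{equation}

\begin{lemma}\label{lem:bellman}
Under Assumption~\ref{ass:mdp}, some $\beta^*$ satisfies
$\|Q^\pi-\xi^\top\beta^*\|_\infty\le CL^{-p/d}=o(N^{-1/2})$. For large $L$, the
matrix $\Sigma=\Eb[\xi\Delta^\top]$ satisfies $\|\Sigma^{-1}\|\le C$.
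\end{lemma}

Note that $L\to\infty$ by Assumption~\ref{ass:mdp}(e), that $\varepsilon$ is
bounded, and that $\E(\omega\mid W)=1$. The functions $\omega_\psi$ and
$\dot\omega_\psi$ are uniformly bounded for $\psi$ near $\psi^*$. By Markov's
inequality, $\PN|f|=O_p(\Eb|f|)$ for nonrandom $f$. We write
$\|f\|_N=(\PN|f|^2)^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:cons}}

\textbf{Step 1. The weights.}
Choose nonrandom $\delta_N\to0$ with
$P(|\wh\psi-\psi^*|\le\delta_N)\to1$, and let
$\Gamma=\sup_{|\psi-\psi^*|\le\delta_N}|\dot\omega_\psi-\dot\omega|$. This
function is bounded and tends to zero pointwise. Hence $\Eb\Gamma^2\to0$, by
Lemma~\ref{lem:var}(a) and dominated convergence. For nonrandom $f$ with
$\Eb|f|^2\le C$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:var}(b) give
\begin{equation}\label{eq:jac}
\sup_{|\psi-\psi^*|\le\delta_N}
\big|\PN[f\dot\omega_\psi^\top]-\Eb[f\dot\omega^\top]\big|
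\le\|f\|_N\|\Gamma\|_N+O_p(N^{-1/2})=o_p(1).
\end{equation}
Integrating along the segment from $\psi^*$ to $\wh\psi$, we obtain
\begin{equation}\label{eq:taylor}
\PN[f(\wh\omega-\omega)]=\{\Eb[f\dot\omega^\top]+o_p(1)\}(\wh\psi-\psi^*).
\end{equation}
For $f=h$ the left side is $-\PN M$, which is $O_p(N^{-1/2})$ because
$\Eb M=0$. Therefore
\begin{equation}\label{eq:psi}
\wh\psi-\psi^*=-J^{-1}\PN M+o_p(N^{-1/2}),\qquad
\|\wh\omega-\omega\|_\infty=O_p(N^{-1/2}).
\end{equation}

\noindent\textbf{Step 2. The coefficients.}
For any nonrandom function $f$ of $W$ we have $\Eb[\omega f]=\Eb f$. By
Lemma~\ref{lem:var}(b) and \eqref{eq:psi},
\[
|\PN[\wh\omega f]-\Eb f|
\le|\PN[\omega f]-\Eb[\omega f]|+\|\wh\omega-\omega\|_\infty\PN|f|
=O_p\big\{(\Eb|f|^2/N)^{1/2}\big\}.
\]
Apply this to $\xi\Delta^\top$, to $v^\top\xi\Delta^\top$ for a nonrandom unit
vector $v$, and to $\xi\varepsilon$. By \eqref{eq:bellman}, \eqref{eq:size} and
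\eqref{eq:gram},
\begin{equation}\label{eq:three}
|\wh\Sigma-\Sigma|=O_p\Big(\frac{L}{\sqrt N}\Big),\qquad
|v^\top(\wh\Sigma-\Sigma)|=O_p\Big(\sqrt{\frac LN}\Big),\qquad
|\PN[\wh\omega\xi\varepsilon]|=O_p\Big(\sqrt{\frac LN}\Big).
\end{equation}
The first bound is $o_p(1)$, so $\|\wh\Sigma^{-1}\|\le C$ with probability
tending to one. Let $\varepsilon^*=R-\Delta^\top\beta^*$. Then
$\|\varepsilon^*-\varepsilon\|_\infty=o(N^{-1/2})$, and the definition of
$\wh\beta$ gives
\begin{equation}\label{eq:normal}
\wh\Sigma(\wh\beta-\beta^*)=\PN[\wh\omega\xi\varepsilon^*].
\end{equation}
By \eqref{eq:size} and the third bound in \eqref{eq:three}, it follows that
\begin{equation}\label{eq:beta}
|\wh\beta-\beta^*|=O_p(\sqrt{L/N}).
\end{equation}
Since $|u^\top\beta^*-\Vt|=o(N^{-1/2})$ and $|u|\le C\sqrt L$, we conclude that
$\Vh-\Vt=O_p(L/\sqrt N)=o_p(1)$. \qed

\begin{remark}
Assumption~\ref{ass:drop}(c) only selects a root. Take $\delta_N=N^{-1/4}$ and
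$f=h$ in \eqref{eq:jac}. With probability tending to one,
$\psi\mapsto\psi-J^{-1}\PN M_\psi$ is then a contraction of the ball
$|\psi-\psi^*|\le\delta_N$ into itself, so a consistent root exists.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:clt}}

\textbf{Step 1. Linear representation.}
For large $L$, choose $\beta_1$ with $\|\xi^\top\beta_1-1\|_\infty\le1/2$. Then
$u^\top\beta_1\ge1/2$, so $u\ne0$, and we may write
\[
u^\top=\ell\,v^\top\Sigma\quad\text{with }\ell>0,\ |v|=1,
\qquad\text{and set}\quad w=v^\top\xi .
\]
We have $|w|\le C\sqrt L$ and $C^{-1}\le\Eb w^2\le C$. Also $\ell\ge C^{-1}$,
because $1/2\le\ell\,\Eb[w\Delta^\top\beta_1]\le3\ell\,\Eb|w|$. Define
\[
\theta^\top=\Eb[w\varepsilon\dot\omega^\top]J^{-1},\qquad
\phi=\omega w\varepsilon-\theta^\top M,
\]
and note that $|\theta|\le C$. Then
\begin{align}
\ell^{-1}\{\Vh-\Vt\}
&=v^\top\Sigma(\wh\beta-\beta^*)+o(N^{-1/2})\notag\\
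&=\PN[\wh\omega w\varepsilon^*]
  -v^\top(\wh\Sigma-\Sigma)(\wh\beta-\beta^*)+o(N^{-1/2})\notag\\
&=\PN[\wh\omega w\varepsilon]+O_p(L/N)+o_p(N^{-1/2})\notag\\
&=\PN\phi+o_p(N^{-1/2}).\label{eq:linear}
\end{align}
The second line uses \eqref{eq:normal}. The third uses \eqref{eq:three},
\eqref{eq:beta} and $\PN|w|=O_p(1)$. The last uses \eqref{eq:taylor} with
$f=w\varepsilon$, then \eqref{eq:psi} and $L=o(\sqrt N)$.

\medskip\noindent\textbf{Step 2. Normal limit.}
Since $\E(\omega\mid W)=1$, we have $\E(\phi\mid W)=w\varepsilon$. By Jensen's
inequality and Assumption~\ref{ass:mdp}(f),
\[
\varsigma^2:=\Eb\phi^2\ge\Eb[w^2\varepsilon^2]\ge C^{-1}.
\]
The same identity and \eqref{eq:bellman} give $\E\{\phi(X_t)\mid\cF_t\}=0$. As
$e_t$ is $\cF_t$-measurable and trajectories are independent, the variables
$e_{i,t}\phi(X_{i,t})/(\varsigma\sqrt N)$ are martingale differences in the
lexicographic order of $(i,t)$. They are bounded by $C\sqrt{L/N}\to0$, because
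$|\phi|\le C\sqrt L$. Their sum of squares is $\|\phi\|_N^2/\varsigma^2$. It
has mean one, and by Lemma~\ref{lem:var}(b) its variance is at most
$C\,\Eb\phi^4/(N\varsigma^4)\le CL/N\to0$. Thus
\begin{equation}\label{eq:clt}
\|\phi\|_N/\varsigma\pto1,\qquad \sqrt N\,\PN\phi/\varsigma\dto\mathcal N(0,1).
\end{equation}

\noindent\textbf{Step 3. Standard error.}
Put $\wh w=v^\top\Sigma\wh\Sigma^{-1}\xi$. Formula \eqref{eq:sandwich} says
that $\wh\sigma=\ell\|\wh\phi\|_N$, where
\[
\wh\phi=\wh\omega\,\wh w\,\wh\varepsilon-\wh\theta^\top\wh M,\qquad
\wh\theta^\top=\PN[\wh w\,\wh\varepsilon\,\dot\omega_{\wh\psi}^\top]\,\wh J^{-1}.
\]
We have $\wh w-w=-v^\top(\wh\Sigma-\Sigma)\wh\Sigma^{-1}\xi$ and
$\wh\varepsilon-\varepsilon^*=-\Delta^\top(\wh\beta-\beta^*)$. By
\eqref{eq:size}, \eqref{eq:three} and \eqref{eq:beta},
\[
\|\wh w-w\|_\infty+\|\wh\varepsilon-\varepsilon\|_\infty=O_p(L/\sqrt N)=o_p(1).
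\]
Hence $|\wh w\wh\varepsilon-w\varepsilon|\le o_p(1)(1+|w|)$, with the $o_p(1)$
factor uniform over transitions. Together with \eqref{eq:jac} for
$f=w\varepsilon$ and $f=h$, this gives $\wh\theta-\theta=o_p(1)$. Using
\eqref{eq:psi}, we get $|\wh\phi-\phi|\le o_p(1)(1+|w|)$ as well. By the
triangle inequality,
\[
\big|\|\wh\phi\|_N-\|\phi\|_N\big|\le o_p(1)\,\big\|1+|w|\big\|_N=o_p(1).
\]
As $\varsigma\ge C^{-1}$, the first limit in \eqref{eq:clt} yields
$\wh\sigma/(\ell\varsigma)\pto1$. The theorem follows from \eqref{eq:linear},
\eqref{eq:clt} and Slutsky's lemma. \qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $p_k(\cdot|s)$ be the density of $P(e_k=1,\,S_k\in\cdot\mid S_0=s)$. Since
$q\le c$ and $e_k\le e_{k-1}$,
\begin{equation}\label{eq:pk}
p_k(s'|s)\le c\,P(e_{k-1}=1\mid S_0=s)\qquad(k\ge1).
\end{equation}
We first show that, for all $s$ and almost all $s'$,
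\begin{equation}\label{eq:summable}
\sum_{k=1}^{T-1}|p_k(s'|s)-p_\infty(s')|\le C,
\end{equation}
where either (I) $p_\infty=0$, or (II) $p_\infty=\mu$ and $e_t\equiv1$.

If $T$ is bounded, \eqref{eq:pk} gives (I). Otherwise, let $q_k\le c$ be the
$k$-step density of the complete state chain. Separate the first and last
steps and use the invariance of $\mu$. For $k\ge2$,
\begin{align*}
|q_k(s'|s)-\mu(s')|
&=\Big|\int q_1(x|s)\int q_1(s'|y)
 \{P(S_{k-2}\in dy\mid S_0=x)-\mu(y)dy\}\,dx\Big|\\
&\le2c^2\kappa^{k-2}\int K(x)\,dx\le C\kappa^k,
\end{align*}
where $\int K<\infty$ because $\mu$ is bounded below. In particular,
$q_k\ge\mu/2$ for all $k$ from some $k_0$ on. Under transitionwise missingness
$p_k=q_k$, and (II) holds. Under monotone dropout, let
$\bar\lambda=\int P(D_0=0\mid S_0=s)\mu(s)\,ds$. If $\bar\lambda=0$, then every
$D_t=1$ almost surely, and the scheme coincides with the transitionwise one. If
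$\bar\lambda>0$, then $P(D_{k_0}=0\mid S_0=s)\ge\bar\lambda/2$ for all $s$. The
Markov property gives
$P(e_{j(k_0+1)}=1\mid S_0=s)\le(1-\bar\lambda/2)^j$, and \eqref{eq:pk} gives
(I).

\medskip\noindent\textbf{Part (a).}
Let $\tau=N/n\ge1$. As $e_t$ is $\cF_t$-measurable, the formula holds with the
probability density
\[
\rho(s')=\frac1\tau\Big\{\nu_0(s')+\sum_{k=1}^{T-1}\int p_k(s'|s)\nu_0(s)\,ds\Big\}.
\]
In case (I), the expression in braces lies between $C^{-1}$ and $C$, and so
does its integral $\tau$. In case (II), $\tau=T$ and each of the $T$ terms is
at most $C$. The first term and those with $k\ge k_0$ are at least $C^{-1}$,
and there are at least $T/k_0$ such terms.

\medskip\noindent\textbf{Part (b).}
By summing over coordinates and rescaling, we may take $f$ scalar with
$\Eb f^2=1$. Let $g(s)=\E\{f(X_0)\mid S_0=s\}$, so that $\int|g|\le C$ by (a).
Put $Y_t=e_tf(X_t)-\int gp_\infty$. The subtracted constant is zero in case
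(I), and $\tau=T$ in case (II). In both cases,
$\sum_{t<T}\E(Y_t^2+|Y_t|)\le C\tau$. For $k\ge1$, the Markov property gives
\[
\E(Y_{t+1+k}\mid\cF_{t+1})
=e_{t+1}\int g(s')\{p_k(s'|S_{t+1})-p_\infty(s')\}\,ds'.
\]
By \eqref{eq:summable}, the absolute values of these terms sum to at most $C$
over $1\le k<T$. Since $Y_t$ is $\cF_{t+1}$-measurable and
$2Y_tY_{t+1}\le Y_t^2+Y_{t+1}^2$,
\[
\E\Big(\sum_{t<T}Y_t\Big)^2\le3\sum_{t<T}\E Y_t^2+C\sum_{t<T}\E|Y_t|\le C\tau .
\]
The trajectories are independent, so
$\operatorname{Var}(\PN f)\le Cn\tau/N^2=C/N$. \qed

\subsection{Proof of Lemma~\ref{lem:bellman}}\label{app:bell}

For bounded $f$ on $\mathcal S\times\mathcal A$, let
$\|f\|_2^2=\sum_a\int f(s,a)^2ds$ and
\[
\cP f(s,a)=\int q(s'|s,a)\sum_{a'}\pi(a'|s')f(s',a')\,ds'.
\]
Clearly $\|\cP f\|_\infty\le\|f\|_\infty$. Differentiating under the integral
sign and using Assumption~\ref{ass:mdp}(a), we find
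\begin{equation}\label{eq:smooth}
\cP f(\cdot,a)\in\Lambda(p,c\|f\|_2),\qquad\text{and in particular}\qquad
\|\cP f\|_\infty\le c\|f\|_2 .
\end{equation}
The bounded function $Q^\pi=r+\gamma\cP Q^\pi$ therefore lies in
$\Lambda(p,C)$ for each action. The approximation theorem gives $\beta^*$.

Now let $|\beta|=1$, $f=\xi^\top\beta$ and $g=f-\gamma\cP f$, so that
$\Sigma\beta=\Eb[\xi g]$. We have $f=g+\sum_{k\ge1}\gamma^k\cP^kg$, and
$\|\cP^kg\|_\infty\le c\|g\|_2$ for $k\ge1$. Hence $1=\|f\|_2\le C\|g\|_2$.
The function $f$ lies in the sieve and $\cP f$ is smooth by \eqref{eq:smooth},
so some $\alpha$ satisfies $\|g-\xi^\top\alpha\|_\infty\le CL^{-p/d}$. For
large $L$, this forces $|\alpha|=\|\xi^\top\alpha\|_2\ge C^{-1}$. By
\eqref{eq:gram},
\[
|\alpha|\,|\Sigma\beta|\ge\Eb[(\alpha^\top\xi)g]
\ge C^{-1}|\alpha|^2-CL^{-p/d}|\alpha| .
\]
Thus $|\Sigma\beta|\ge C^{-1}$ for large $L$, uniformly over unit vectors
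$\beta$. \qed

\subsection{Proof of Corollary~\ref{cor:orig}}

Assumptions~\ref{ass:mdp}(a,b,c,f) and~\ref{ass:drop}(a) are among those of
\citet{wang2025}. Their condition A.1(d) requires
\begin{equation}\label{eq:theirs}
\E[\xi\xi^\top]-\gamma^2\E[\bar U\bar U^\top]\succeq\bar cI,\qquad
\bar U=\E\{U(S')\mid S,A\},
\end{equation}
for some $\bar c>0$. Here $S$ has density $\mu$, or the average density of
$S_0,\dots,S_{T-1}$, and both are bounded above. Dropping the subtracted term
gives
\[
C\int(\alpha^\top\Phi_L)^2\,b(a|s)\,ds\ge\bar c|\alpha|^2
\ge C^{-1}\int(\alpha^\top\Phi_L)^2\,ds .
\]
The last inequality is immediate for orthonormal wavelets. For B-splines in the
usual scaling $\sqrt LB_j$, it follows from Jensen's inequality, since
$B_j\ge0$, $\sum_jB_j=1$ and $\int B_j\le C/L$. This proves
Assumption~\ref{ass:mdp}(d).

Their condition A.1(e) implies $L=o\{\sqrt{nT}/\log(nT)\}$ and
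$L^{2p/d}\gg nT\ge N$. In cases (i) and (ii) we have $N\asymp nT$. In case
(iii) we have $N\ge n$ and $L=o(\sqrt n)$. So $N\to\infty$ and
Assumption~\ref{ass:mdp}(e) holds in every case, and Theorems~\ref{thm:cons}
and~\ref{thm:clt} apply. \qed

\subsection{Proof of Proposition~\ref{prop:false}}

Here $\bar\lambda>0$, so case (I) of Appendix~\ref{app:var} applies and
$N=n\tau\le Cn$. The rank of $\wh\Sigma$ is at most $\sum_{i,t}e_{i,t}$, which
has mean $N$. Hence $P(\wh\Sigma\text{ is invertible})\le Cn/(mL)$. In (a) we
have $L^{2p/d}\gg nT\ge n^{2p/d}$, so this bound tends to zero.

For (b), all subjects drop out at the first transition with probability
$P(D_0=0)^n$, whatever $T$ is. On that event $\wh\omega$ and
$\dot\omega_{\wh\psi}$ vanish on the sample. So do $\wh\beta$ and $\wh\zeta$,
and therefore $\Vh=\wh\sigma=0$.

For an example, let the states be independent and uniform on $[0,1]$. Let $\G$
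be uniform, and let $b=\pi$ be uniform on $\mathcal A$. Let the rewards be
independent Bernoulli$(1/2)$ variables, independent of the states and actions.
Let $Z_t$ be $R_{t+1}$ flipped independently with probability $1/4$, and take
\[
\lambda(W;\psi)=\{1+\exp(\psi_1+\psi_2R)\}^{-1},\qquad
\psi^*=(0,1)^\top,\qquad h=(1,Z)^\top .
\]
Then $Z$ is a shadow variable and $1-\lambda\ge1/2$. The functions $r$ and $q$
are constant, $\varepsilon=R-1/2$, and $\Vt=1/\{2(1-\gamma)\}\ne0$. Take $p=2$
and orthonormal wavelets with $L\asymp(nT)^{1/3}$. The original rate conditions
hold, since $L^4\gg nT$ and $|\int\Phi_L\,d\G|\to1$. As $\bar U=\E\xi$, the
matrix in \eqref{eq:theirs} is at least
$(1-\gamma^2)\E[\xi\xi^\top]=(1-\gamma^2)I/m$. All the printed assumptions
therefore hold.

Assumption~\ref{ass:drop}(b) holds too: the matrix
$J=-\E[\lambda\,(1,Z)^\top(1,R)]$ is invertible because $\E(Z\mid R)=1/4+R/2$.
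Part (a) applies whenever $T\ge n^3$, and part (b) applies whenever $n$ is
fixed. \qed

\end{document}
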